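# Stabilization of Linear Systems Over Networks With Worst-Case White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable linear plant is to be mean-square stabilized over a power-constrained network whose additive noises are specified only to second order. One policy must work for every white noise, including noises that depend on the transmitted signals. For linear policies this is the usual Gaussian problem. We prove converses that hold for all nonlinear policies with arbitrary memory.

For a scalar plant with pole $\lambda$ and any acyclic relay network without feedback to the relays, we show that $\lambda^2\le G+c(1+G)^{3/4}$. Here $G$ is an effective conductance formed from the signal-to-noise ratios, and $c$ is an absolute constant. Memoryless linear policies attain this bound asymptotically at high signal-to-noise ratio, in orthogonal networks and in the two-hop network. For a plant of any dimension and parallel channels with feedback, we determine the stabilizability region up to its boundary. It is given by a majorization condition, and linear policies attain it. The converses are not claimed for nonlinear policies that only have to work under Gaussian noise.

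## I. Introduction

Zaidi, Oechtering, Yüksel and Skoglund [1] asked how good linear policies are for stabilizing a plant over a relay network. Their necessary conditions come from cut-set bounds, and their sufficient conditions come from linear schemes. The two generally differ once there is a relay or more than one channel.

The two kinds of condition use different features of the noise. Cut-set bounds use its Gaussian law. Linear schemes use only its covariance, so they also work for any other white noise. This paper asks what the best policy can do when the covariance is all that the designer may rely on. In the settings below, the answer matches the linear schemes, and Shannon capacity is no longer the threshold.

### A. Problem Formulation

The plant is
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_t\in\mathbb R^n, \tag{1}$$
with $(A,B)$ controllable. The initial state has zero mean, finite covariance and finite differential entropy. The sequence $W=\{W_t\}$ is i.i.d. Gaussian with mean zero and covariance $K_W\succeq0$, and is independent of $X_0$. For a scalar plant we write $A=\lambda$ and take $B=1$. Logarithms are natural.

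The network has finitely many nodes in a fixed order: the sensor $\mathcal E$, then the relays, then the controller $\mathcal D$. Each scalar channel input $a$ belongs to a node $u(a)\ne\mathcal D$. Each scalar channel output $p$ belongs to a node $v(p)\ne\mathcal E$. A node may own several inputs and outputs. At time $t$,
$$Y_{p,t}=\sum_a H_{pa}S_{a,t}+Z_{p,t}, \tag{2}$$
where $H_{pa}=0$ unless $u(a)$ precedes $v(p)$. One time step is thus one pass through the network, for example one half-duplex frame. Let $R_t$ be the vector of outputs owned by $\mathcal D$.

A *policy* consists of arbitrary measurable maps with the following information pattern.

- The sensor's inputs at time $t$ are functions of $(X_{[0,t]},R_{[0,t-1]})$.
- A relay's inputs at time $t$ are functions of its own outputs up to and including time $t$.
- The control $U_t$ is a function of $R_{[0,t]}$.

**Definition 1.1.** A *white noise* is a zero-mean process $\{Z_t\}$, defined jointly with $(X_0,W)$ and uncorrelated with them, such that $\mathbb E[Z_tZ_t^\top]=I$ and $\mathbb E[Z_tZ_s^\top]=0$ for $s\ne t$.

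**Definition 1.2.** A policy is *robustly stabilizing* with powers $P=(P_a)$, $P_a>0$, if there are finite numbers $P_{a,t}$ with
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}P_{a,t}\le P_a$$
such that, for every white noise,
$$\mathbb E[S_{a,t}^2]\le P_{a,t}\ \text{ for all }a,t,\qquad\text{and}\qquad \sup_t\mathbb E|X_t|^2<\infty .$$

The power schedule $P_{a,t}$ is part of the design. The bound on the state may depend on the noise. Under a linear policy all second moments are the same for every white noise. A linear policy is therefore robustly stabilizing exactly when it stabilizes the Gaussian network under the average power constraints.

For scalar plants, $\lambda_*(P)$ denotes the supremum of the values $|\lambda|$ that can be robustly stabilized.

### B. Literature Review

Over one Gaussian channel, linear policies are optimal for a scalar plant [2], and the threshold for stabilization is the capacity [3]. Over parallel Gaussian channels, linear policies can fall short of capacity [4], [5], while nonlinear policies attain it for noiseless plants [1], [6].

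The best known results for linear policies over parallel channels involve majorization. A continuous-time condition is given in [7], and a sufficient condition for time-varying policies in [8]. Jin, Li, Hara and Chen [9] recently found a necessary and sufficient condition for linear time-invariant codes, assuming that each unstable eigenvalue has geometric multiplicity one. The majorization converses in these works apply only to linear policies. For relay cascades, nonlinear maps are known to outperform linear ones under Gaussian noise [10].

Several earlier ideas enter our proofs.

- A jammer can force linear maps to be optimal in one-shot transmission over a single channel [11], [12].
- For *linear* loops, erasures and fading are equivalent in second moments to additive noise with a signal-to-noise constraint [13], [14]. We use erasure-like noise against nonlinear loops.
- Moment stability is governed by rare channel events [15]. For erasure networks this leads to a cut condition [16].
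- Effective resistance is known to describe the error of linear estimation on graphs [17].

For Shannon capacity, Gaussian noise is the worst i.i.d. noise of given variance in a network [18]. Our results show that it need not be the worst white noise for stabilization.

### C. Main Contributions

- Sec. II gives a necessary condition for robust stabilization of a scalar plant over every network (2). It holds for nonlinear relays with unlimited memory, and its constants do not depend on the network.
- Secs. III and IV show that this condition is asymptotically tight at high signal-to-noise ratio (SNR) for orthogonal networks and for the two-hop network. For the cascade, parallel and two-hop networks of [1], memoryless linear policies are therefore asymptotically optimal among all robustly stabilizing policies.
- Sec. V treats plants of any dimension over parallel channels, at every SNR. Up to the boundary of the region, no robustly stabilizing policy does better than a linear one.

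The converses are the main contribution. The linear schemes use standard amplify-and-forward and time-sharing ideas.

## II. Necessary Condition for Stabilization

Define the *conductance* of the network by
$$G(P)=\min_{\phi}\ \sum_p\Big(\sum_a|H_{pa}|\sqrt{P_a}\,\big|\phi_{u(a)}-\phi_{v(p)}\big|\Big)^2. \tag{3}$$
The minimum is over node potentials $\phi_v\in[0,1]$ with $\phi_{\mathcal E}=1$ and $\phi_{\mathcal D}=0$.

Suppose that each output hears a single input. By Dirichlet's principle [19, Ch. 2], $G$ is then the effective conductance between $\mathcal E$ and $\mathcal D$ in the electrical network whose link conductances are the SNRs $H_{pa}^2P_a$.

In general, $G$ is a minimum of nonnegative combinations of the functions $\sqrt{P_aP_{a'}}$. It is therefore nondecreasing, concave and homogeneous of degree one in $P$.

**Theorem 2.1.** *If a scalar plant can be robustly stabilized over the network (2) with powers $P$, then for every $\delta\in(0,1)$,*
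$$\lambda^2\le(1-\delta)^{-9}G(P)+\delta^{-3}. \tag{4}$$
*In particular, $\lambda_*^2\le G+c(1+G)^{3/4}$ for an absolute constant $c$.*

*Proof.* Inequality (4) is proved in Appendix A. The last statement follows by taking $\delta=\frac12(1+G)^{-1/4}$. ∎

The proof constructs a noise that, on a rare event, keeps the controller ignorant of $X_0$. In each step the noise blocks a random cut. The difficulty is that a relay may already have learned the state, and may resend it at a large amplitude once it notices that it is blocked. To prevent this, each blocked relay is shown what it would have received had the attack ended earlier. That history is much more probable, so the power constraint forces the relay's response to be small.

Two lemmas are needed. Call a process $Z^\circ$ an *attack* if, for all $t$,
$$\mathbb E[Z_t^\circ\mid X_0,W,Z^\circ_{[0,t-1]}]=0,\qquad \mathbb E[Z_t^\circ Z_t^{\circ\top}]\preceq2I .$$

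**Lemma 2.1.** *If a robustly stabilizing policy is run with an attack as its noise, then $\mathbb E[S_{a,t}^2]\le2P_{a,t}$ and $\sup_t\mathbb E|X_t|^2<\infty$.*

*Proof.* Toss one independent fair coin. On heads, use $Z^\circ$. On tails, use independent Gaussian vectors with covariances $2I-\mathbb E[Z_t^\circ Z_t^{\circ\top}]$. The mixture is a white noise. The expectation of a nonnegative quantity under the mixture is at least half of its expectation under $Z^\circ$. ∎

A *cut* is a set $\Omega$ of nodes that contains $\mathcal E$ but not $\mathcal D$. It *separates* two nodes if it contains exactly one of them. Put
$$\chi_p(\Omega)=\sum_a|H_{pa}|\sqrt{P_a}\;\mathbf 1\{\Omega\text{ separates }u(a)\text{ and }v(p)\}.$$

**Lemma 2.2.** *For every $P\ge0$ there is a random cut $\Omega$ such that*
$$\mathbb E\big[(\alpha^\top\chi(\Omega))^2\big]\le G(P)\,|\alpha|^2\qquad\text{for all }\alpha .$$

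*Proof.* Let $x$ be the point of least norm in the convex hull of the vectors $\chi(\Omega)$. Choose a random cut with $\mathbb E\chi(\Omega)=x$.

Let $\phi$ attain (3), and let $\theta$ be uniform on $(0,1)$. The cut $\{v:\phi_v>\theta\}$ separates $u$ and $v$ with probability $|\phi_u-\phi_v|$. Its mean vector has squared norm $G(P)$, so $|x|^2\le G(P)$.

By minimality, $x^\top\chi\ge|x|^2$ for every cut. Since $\mathbb E[x^\top\chi(\Omega)]=|x|^2$, equality holds almost surely. If $x_p=0$, then $\chi_p(\Omega)=0$ almost surely, and we omit that coordinate. By Cauchy–Schwarz,
$$(\alpha^\top\chi)^2\le\Big(\sum_px_p\chi_p\Big)\sum_p\frac{\alpha_p^2\chi_p}{x_p}=|x|^2\sum_p\frac{\alpha_p^2\chi_p}{x_p}.$$
Taking expectations completes the proof. ∎

**Remark 2.1.** The white noises in Lemma 2.1 are martingale differences given $(X_0,W)$. Theorems 2.1 and 5.1 therefore also hold when robustness is required only for this smaller class.

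## III. Orthogonal Networks

Call a network *orthogonal* if each output hears exactly one input and every node lies on a directed path from $\mathcal E$ to $\mathcal D$. An input may be heard at several outputs. The cascade and parallel networks of [1] are orthogonal.

**Theorem 3.1.** *For every orthogonal network and every $P$,*
$$\lim_{\rho\to\infty}\frac{\lambda_*^2(\rho P)}{G(\rho P)}=1 .$$
*The same limit is attained by memoryless linear time-invariant policies.*

The next lemma converts a flow into a linear policy. It holds for every network (2).

**Lemma 3.1.** *Let $b_a$ and $x_p$ be real numbers with $b_a^2\le P_a$. Put*
$$f_{pa}=x_pH_{pa}b_a,\qquad F_v=\sum_{p:\,v(p)=v}\ \sum_af_{pa}.$$
*Suppose that $F_{\mathcal D}=1$, and that every relay $v$ satisfies*
$$\sum_{a:\,u(a)=v}\ \sum_pf_{pa}=F_v\neq0 .$$
*Then there is a constant $K$, independent of $\rho$ and $\lambda$, such that a memoryless linear time-invariant policy is robustly stabilizing with powers $\rho P$ whenever $\lambda^2|x|^2+K<\rho$.*

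*Proof.* Fix $\sigma>0$. At each time, set $\hat X_{\mathcal E}=X_t$ and
$$S_a=\frac{\sqrt\rho\,b_a}{\sigma}\hat X_{u(a)},\qquad \hat X_v=\frac{\sigma}{\sqrt\rho\,F_v}\sum_{p:\,v(p)=v}x_pY_p,\qquad U_t=-\lambda\hat X_{\mathcal D}.$$
The errors $e_v=\hat X_v-X_t$ satisfy $e_{\mathcal E}=0$ and
$$F_ve_v=\sum_{p:\,v(p)=v}\Big(\sum_af_{pa}e_{u(a)}+\frac{\sigma}{\sqrt\rho}x_pZ_{p,t}\Big).$$
Hence each $e_v$ is $\sigma/\sqrt\rho$ times a fixed linear function of $Z_t$, and $\mathbb E[e_v^2]\le K\sigma^2/\rho$ for some $K$.

Sum the last display over $v\ne\mathcal E$. The relay terms cancel, leaving $e_{\mathcal D}=\sigma\rho^{-1/2}x^\top Z_t$. Since $X_{t+1}=-\lambda e_{\mathcal D}+W_t$, we get
$$\mathbb E[X_{t+1}^2]=\lambda^2\sigma^2|x|^2/\rho+K_W .$$
At all times and all nodes, therefore,
$$\frac{\mathbb E[\hat X_v^2]}{\sigma^2}\le\frac{\lambda^2|x|^2+K}{\rho}+\frac{K_W+\mathbb E[X_0^2]}{\sigma^2}.$$
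For large $\sigma$ this is at most one, and the power constraints hold. ∎

*Proof of Theorem 3.1.* The upper bound is Theorem 2.1.

For the lower bound, let $\Gamma_e=H_{pa}^2P_a$ for each link $e=(a,p)$. The unit electrical current from $\mathcal E$ to $\mathcal D$ has energy $\sum_ef_e^2/\Gamma_e=1/G(P)$ [19, Ch. 2]. Some $f_e$ may be negative.

Averaging over directed paths gives a second unit flow, with positive throughput at every relay. Mixing a small amount of it into the current gives a unit flow $f$ with all $F_v\ne0$ and with energy arbitrarily close to $1/G(P)$.

Take $b_a=\sqrt{P_a}$ and $x_p=f_e/(H_{pa}b_a)$. Then $|x|^2$ is the energy of $f$. Lemma 3.1 and the identity $G(\rho P)=\rho G(P)$ finish the proof. ∎

When every link has its own power budget, the result can be made uniform in the network.

**Theorem 3.2.** *Consider an orthogonal network in which each input is heard at exactly one output. Suppose that the electrical current does not flow against the direction of any link, as in every cascade and every series–parallel network of links. Then*
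$$G\le\lambda_*^2\le G+c(1+G)^{3/4}$$
*with an absolute constant $c$. The lower bound is achieved by memoryless linear time-varying policies.*

*Proof.* Decompose the unit current $f$ into directed paths from $\mathcal E$ to $\mathcal D$, with weights summing to one. Use one path per time step, with limiting frequencies equal to these weights. Link $e$ is then active a fraction $f_e$ of the time, so when active it can operate at SNR $\Gamma_e/f_e$.

Each node on the active path scales what it observes to its permitted power. The squared correlation between $X_t$ and the controller's observation is
$$\prod_{e\in\text{path}}\Big(1+\frac{f_e}{\Gamma_e}\Big)^{-1}\ \ge\ 1-\sum_{e\in\text{path}}\frac{f_e}{\Gamma_e}\ =\ 1-\frac1G .$$
The equality holds because $f_e/\Gamma_e$ is the voltage drop across $e$.

The controller applies $-\lambda$ times its linear least-squares estimate. This gives $\mathbb E[X_{t+1}^2]\le(\lambda^2/G)\,\mathbb E[X_t^2]+K_W$, which stays bounded if $\lambda^2<G$. The upper bound is Theorem 2.1. ∎

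## IV. Non-orthogonal Two-Hop Network

In the two-hop network the sensor has one input, which relay $i\in\{1,\dots,L\}$ hears with SNR $\Gamma_i>0$. The controller has one output, at which the relay signals add. Let $\beta_i>0$ be the absolute gain from relay $i$ to the controller, multiplied by the square root of that relay's power. Then
$$G=\min_\phi\Big[\sum_i\Gamma_i(1-\phi_i)^2+\Big(\sum_i\beta_i\phi_i\Big)^2\Big]. \tag{5}$$

**Theorem 4.1.** *The conclusions of Theorem 3.1 hold for the two-hop network.*

*Proof.* Let $\phi$ attain (5), and put $J=\sum_i\beta_i\phi_i$. The optimality conditions give $J>0$, $\phi_i<1$ and
$$\Gamma_i(1-\phi_i)\le J\beta_i,\qquad\text{with equality if }\phi_i>0. \tag{6}$$
Set $f_i=\Gamma_i(1-\phi_i)/G>0$. By (6),
$$G\sum_if_i=\sum_i\Gamma_i(1-\phi_i)^2+\sum_i\Gamma_i(1-\phi_i)\phi_i=\sum_i\Gamma_i(1-\phi_i)^2+J^2=G .$$

We apply Lemma 3.1, absorbing the signs of the gains into the coefficients. The sensor uses full amplitude. Relay $i$ has weight $x_i=f_i/\sqrt{\Gamma_i}$, and the controller has weight $x_{\mathcal D}=J/G$. Choose $b_i$ so that its product with the second-hop gain is $\Gamma_i(1-\phi_i)/J$, which (6) permits.

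The flow into and out of relay $i$ is then $f_i$, and
$$|x|^2=G^{-2}\Big[\sum_i\Gamma_i(1-\phi_i)^2+J^2\Big]=\frac1G .$$
Lemma 3.1 and Theorem 2.1 complete the proof. ∎

**Remark 4.1.** The half-duplex networks of [1] use frames of $\ell$ slots. Sampling once per frame replaces $\lambda$ by $\lambda^\ell$ and multiplies the powers by $\ell$. The sensor's knowledge of the intermediate states does not affect Appendix A, which only uses that its inputs are functions of $(X_0,W,R_{[0,t-1]})$.

As all powers grow in fixed proportion, the robust threshold for $\log|\lambda|$ is therefore $\frac1{2\ell}\log G+o(1)$. In the notation of [1], with $h$ the common second-hop gain:

| Network | $\ell$ | $G$ |
|---|---|---|
| Cascade | $L$ | $L\Big(\dfrac{N_1}{P_S}+\displaystyle\sum_{i=1}^{L-1}\dfrac{N_{i+1}}{P_r^i}\Big)^{-1}$ |
| Parallel | $2$ | $\displaystyle\sum_{i=1}^L\Big(\dfrac{N_r^i}{2P_S}+\dfrac{N_d^i}{2P_r^i}\Big)^{-1}$ |
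| Symmetric two-hop | $2$ | $\Big(\dfrac{N_r}{2LP_S}+\dfrac{N_d}{2L^2h^2P_r}\Big)^{-1}$ |

In the last two rows, the linear sufficient conditions of [1] agree with these values asymptotically. For a cascade of equal hops, the cut-set bound on $\lambda^{2L}$ is asymptotically $L$ times the robust threshold.

## V. Multi-dimensional Systems

We now consider $m$ parallel channels from the sensor to the controller,
$$R_{j,t}=S_{j,t}+Z_{j,t},\qquad j=1,\dots,m,$$
with powers $P_j$. Unequal gains and noise variances are absorbed into the $P_j$. As in [1], we assume that the eigenvalues of $A$ satisfy $|\lambda_1|\ge\dots\ge|\lambda_n|\ge1$. The Jordan structure of $A$ is arbitrary.

For an $m\times m$ matrix $Q\succeq0$, let $\mu_1(Q)\ge\mu_2(Q)\ge\cdots$ be its eigenvalues, with $\mu_j(Q)=0$ for $j>m$.

**Theorem 5.1.** *If the plant can be robustly stabilized over the parallel channels, then there is a matrix $Q\succeq0$ with $Q_{jj}\le P_j$ for all $j$ such that*
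$$\sum_{i=1}^k\log|\lambda_i|\ \le\ \frac12\sum_{j=1}^k\log\big(1+\mu_j(Q)\big),\qquad k=1,\dots,n. \tag{7}$$
*Conversely, if some such $Q$ satisfies all these inequalities strictly, then a linear time-varying policy is robustly stabilizing.*

*Proof.* Necessity is proved in Appendix B, and sufficiency in Appendix C. ∎

**Remark 5.1.** Up to its boundary, (7) is a restatement of the condition obtained in [9] for linear time-invariant codes. The new assertion is that it binds every robustly stabilizing policy.

For a scalar plant, (7) becomes $\lambda^2\le1+\sum_jP_j$. If the noise is known to be Gaussian, a noiseless scalar plant can be stabilized whenever $\lambda^2<\prod_j(1+P_j)$ [6]. The whole of that nonlinear gain is lost under worst-case white noise.

The noises that prove Theorems 2.1 and 5.1 depend on the policy and on the signals. Over parallel channels, a weaker bound already holds for one fixed noise that is independent of the plant.

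Let $P_\Sigma=\sum_jP_j$ and $\varepsilon=(1+P_\Sigma/n)^{-1}$. Let $\tau$ be a nonnegative integer with $\Pr(\tau\ge t)=\varepsilon^t$, and let $N_t$ be i.i.d. standard Gaussian vectors. Take $\tau$, $\{N_t\}$ and $(X_0,W)$ to be independent. Then
$$Z_t=\varepsilon^{-(t+1)/2}\,\mathbf 1\{\tau>t\}\,N_t \tag{8}$$
is a white noise.

**Proposition 5.1.** *Suppose that a policy meets the average power constraints and mean-square stabilizes the plant under the single noise (8). Then*
$$|\det A|^{2/n}\le e\,(1+P_\Sigma/n).$$

*Proof.* See the end of Appendix B. ∎

For a scalar plant, this one noise thus limits the gain of nonlinear policies to a factor $e$ in $\lambda^2$, whatever the number of channels.

## VI. Conclusions

When a policy must work for every white noise, the threshold for stabilization is generally not Shannon capacity. For a scalar plant over an orthogonal or two-hop network, it is given asymptotically at high SNR by an effective conductance. For any plant over parallel channels, it is given by a majorization condition. Linear policies attain both.

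Three cases are not settled here. When signals interfere at the relays, we prove only the converse. The proof of Theorem 2.1 does not apply if the relays receive feedback. We have also not determined the threshold for multi-dimensional plants over networks with relays.

## Appendix

### A. Proof of Theorem 2.1

Fix a robustly stabilizing policy, its schedule $P_{a,t}$, and $\delta\in(0,1)$. Write $\|\cdot\|$ for the $L^2$ norm of a random variable.

*Step 1: Parameters.* For $s,t\ge0$, define
$$\tilde P_{a,s}=\sum_{j\ge0}\delta^jP_{a,s+j},\qquad G_s=G(\tilde P_s),\qquad \hat G_t=\sum_{s=0}^t\delta^{t-s}G_s,$$
$$\frac1{\varepsilon_t}=(1-\delta)^{-7}\hat G_t+\delta^{-3}.$$
Put $\varepsilon_{-1}=\delta^3$. Then $\varepsilon_t\le\delta^3$ for all $t\ge-1$.

The partial sums of $P_{a,t}$ grow at most linearly. Hence $\tilde P_{a,s}$ is finite, and its upper time average is at most $P_a/(1-\delta)$. Concavity, monotonicity and homogeneity of $G$ now give
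$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\frac1{\varepsilon_t}\le(1-\delta)^{-9}G(P)+\delta^{-3}. \tag{9}$$

Introduce the following random objects, independent of each other and of $(X_0,W)$:

- a copy $(X_0',W')$ of $(X_0,W)$;
- cuts $\Omega_0,\Omega_1,\dots$, where $\Omega_s$ is given by Lemma 2.2 for the powers $\tilde P_s$;
- an integer $\tau\ge-1$ with $\Pr(\tau\ge t)=\pi_t$, where $\pi_{-1}=1$ and $\pi_{t+1}=\varepsilon_t\pi_t$.

Let $\mathcal G_t$ be the $\sigma$-field generated by $X_0,W,X_0',W'$ and $\Omega_0,\dots,\Omega_{t-1}$.

*Step 2: A family of runs.* A *run* is an evolution of the closed loop under the given policy. We use the following runs, and mark their signals by superscripts.

- Run $-1$ is driven by $(X_0',W')$ and has zero channel noise.
- Run $\infty$ is driven by $(X_0,W)$ and has channel noise $Z^\infty$.
- Run $s$, for $0\le s<\infty$, is driven by $(X_0,W)$. Its noise is $Z_t^\infty$ for $t<s$, a vector $C_s$ at time $s$, and zero afterwards.

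It remains to define $Z^\infty_t$ and $C_t$. Let $\sigma_v=\sigma_v(t)$ be the last $s\in[0,t]$ with $v\in\Omega_s$, and let $\sigma_v=-1$ if there is none. In particular, $\sigma_{\mathcal E}=t$ and $\sigma_{\mathcal D}=-1$. Set
$$\Delta_{p,t}=\sum_aH_{pa}\Big(S_{a,t}^{\sigma_{v(p)}}-S_{a,t}^{\sigma_{u(a)}}\Big),\qquad Z_{p,t}^\infty=\Delta_{p,t}+\mathbf 1\{v(p)\in\Omega_t\}\,C_{p,t}, \tag{10}$$
$$C_{p,t}=-\theta_{p,t}\,\mathbb E[\Delta_{p,t}\mid\mathcal G_t],\qquad \theta_{p,t}=\frac{\varepsilon_t}{1-\varepsilon_t+\varepsilon_t\Pr(v(p)\in\Omega_t)}. \tag{11}$$
The conditional expectation in (11) is a finite average over the values of $\Omega_t$.

These definitions are recursive, first in $t$ and then along the order of the nodes, because $\Delta_{p,t}$ involves only inputs of nodes that precede $v(p)$. By induction, $C_t$ is $\mathcal G_t$-measurable and $Z_t^\infty$ is $\mathcal G_{t+1}$-measurable. Consequently,
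$$\text{the entire runs }-1,0,\dots,s\text{ are jointly independent of }\Omega_s. \tag{12}$$
The choice of $\theta_{p,t}$ gives
$$(1-\varepsilon_t)\,C_t+\varepsilon_t\,\mathbb E[Z_t^\infty\mid\mathcal G_t]=0. \tag{13}$$

*Step 3: What each node sees.* We claim that, in run $\infty$, each node $v\ne\mathcal E$ has the same observations through time $t$ as in run $\sigma_v(t)$. We also claim that $S_{a,t}^\infty=S_{a,t}^{\sigma_{u(a)}}$ for every input $a$.

Use the same induction order. The sensor's inputs at time $t$ agree in runs $\infty$ and $t$, because these runs have the same noise before time $t$.

Let $p$ be an output of node $v$. The claim for the preceding nodes and (10) give
$$Y_{p,t}^\infty=\sum_aH_{pa}S_{a,t}^{\sigma_v}+\mathbf 1\{\sigma_v=t\}\,C_{p,t}=Y_{p,t}^{\sigma_v}.$$
Now consider the observations of $v$ before time $t$. If $\sigma_v(t)=t$, they agree because the two runs have the same noise before $t$. Otherwise $\sigma_v(t)=\sigma_v(t-1)$, and they agree by induction. A relay's inputs are functions of its observations, so both claims follow.

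*Step 4: The attack.* Let $Z^\circ$ be the noise sequence of run $\tau$, and apply it to the loop driven by $(X_0,W)$. On $\{\tau=s\}$ with $s\ge0$, this loop is run $s$. Given $\tau=-1$, it has the law of run $-1$. Explicitly,
$$Z_t^\circ=\mathbf 1\{\tau>t\}\,Z_t^\infty+\mathbf 1\{\tau=t\}\,C_t .$$
We show that $Z^\circ$ is an attack, again by induction over times and nodes.

Fix $t$ and a node $v$. Consider the process that keeps $Z^\circ$ at earlier times, keeps it at time $t$ on the outputs of nodes preceding $v$, and is zero elsewhere. Assume that this process is an attack. At the start of the induction it is the zero process.

This truncated noise determines the time-$t$ inputs of all nodes preceding $v$. For each such input, Lemma 2.1 gives
$$\Pr(\tau=s)\,\|S_{a,t}^s\|^2\le2P_{a,t},\qquad -1\le s\le t .$$
Moreover,
$$\Pr(\tau=s)=(1-\varepsilon_s)\pi_s\ge(1-\delta)\,\delta^{-3(t-s)}\pi_t .$$
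For $0\le s\le t$, put $M_a^s=\sum_{r=-1}^s|S_{a,t}^r|$. Summing a geometric series and using $P_{a,t}\le\delta^{-(t-s)}\tilde P_{a,s}$, we obtain
$$\|M_a^s\|\le(1-\delta)^{-3/2}\,\delta^{3(t-s)/2}\sqrt{2P_{a,t}/\pi_t}\ \le\ (1-\delta)^{-3/2}\,\delta^{t-s}\sqrt{2\tilde P_{a,s}/\pi_t}. \tag{14}$$

A term of $\Delta_{p,t}$ vanishes unless $\sigma_{u(a)}\ne\sigma_{v(p)}$. In that case let $s$ be the larger of the two. Then $s\ge0$, the cut $\Omega_s$ separates the two nodes, and the difference in (10) is at most $M_a^s$ in absolute value. Hence
$$|\Delta_{p,t}|\le\sum_{s=0}^t\sum_a|H_{pa}|\,\mathbf 1\{\Omega_s\text{ separates }u(a)\text{ and }v(p)\}\,M_a^s .$$

Let $\alpha$ be supported on the outputs of $v$ and of the nodes preceding $v$. By (12), the variables $M_a^s$ are independent of $\Omega_s$. For each $s$, condition on $\Omega_s$ and apply Minkowski's inequality with (14). Then apply Lemma 2.2 to the vector $(|\alpha_p|)$. Summing over $s$ gives
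$$\|\alpha^\top\Delta_t\|\le(1-\delta)^{-3/2}\sqrt{2/\pi_t}\;|\alpha|\sum_{s=0}^t\delta^{t-s}\sqrt{G_s}.$$
By Cauchy–Schwarz, the square of the last sum is at most $\hat G_t/(1-\delta)$. Since $\varepsilon_t\hat G_t\le(1-\delta)^7$, it follows that
$$\|\alpha^\top\Delta_t\|^2\le\gamma|\alpha|^2,\qquad \gamma=\frac{2(1-\delta)^3}{\pi_{t+1}}. \tag{15}$$

Put $q=\varepsilon_t/(1-\varepsilon_t)$, so that $0\le\theta_{p,t}\le q$. By (11), (15) and Jensen's inequality,
$$\|\alpha^\top C_t\|^2\le q^2\gamma|\alpha|^2 .$$
The same bound holds for $\sum_p\alpha_p\mathbf 1\{v(p)\in\Omega_t\}C_{p,t}$, as one sees by conditioning on $\Omega_t$, which is independent of $C_t$. Therefore $\|\alpha^\top Z_t^\infty\|^2\le(1+q)^2\gamma|\alpha|^2$.

Finally, $\Pr(\tau>t)=\pi_{t+1}$ and $\Pr(\tau=t)=\pi_{t+1}/q$. Hence
$$\|\alpha^\top Z_t^\circ\|^2\le\pi_{t+1}\gamma\big[(1+q)^2+q\big]|\alpha|^2\le\frac{2(1-\delta)^3}{(1-\varepsilon_t)^3}|\alpha|^2\le2|\alpha|^2 .$$

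This is the required covariance bound. By (13), these components of $Z_t^\circ$ have mean zero given $\mathcal G_t$ and $\min(\tau,t)$, which together determine $X_0$, $W$ and the past noise. The induction step is complete, and $Z^\circ$ is an attack.

*Step 5: Growth of the state.* On $\{\tau\ge T\}$, the state at time $T$ is that of run $\infty$. By Step 3, the controller in run $\infty$ sees exactly what it sees in run $-1$. Its actions are therefore functions of $(X_0',W')$.

Thus $X_T^\infty$ equals $\lambda^TX_0$ plus a variable independent of $X_0$. Under the attack,
$$\mathbb E[X_T^2]\ \ge\ \pi_T\,\lambda^{2T}\operatorname{Var}(X_0)\ =\ \delta^3\operatorname{Var}(X_0)\prod_{t=0}^{T-1}(\lambda^2\varepsilon_t).$$
The left side is bounded by Lemma 2.1, and $\operatorname{Var}(X_0)>0$. Take $T$-th roots and use the inequality of arithmetic and geometric means. Together with (9), this gives (4). ∎

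### B. Necessity in Theorem 5.1

The first lemma is the usual entropy argument, applied on a rare event.

**Lemma B.1.** *Let $\Lambda$ be an event of positive probability that is independent of $(X_0,W)$. If $\mathbb E|X_T|^2\le M$, then for $1\le k\le n$,*
$$T\sum_{i=1}^k\log|\lambda_i|\le\frac k2\log\frac1{\Pr(\Lambda)}+I_\Lambda\big(X_0;R_{[0,T-1]}\mid W\big)+c_0 .$$
*The subscript denotes conditioning on $\Lambda$. The constant $c_0$ depends only on $M$ and the law of $X_0$.*

*Proof.* Let $\Sigma$ be the diagonal matrix of the $k$ largest singular values of the matrix power $A^T$. There are $k\times n$ matrices $O$ and $V$ with orthonormal rows such that $OA^T=\Sigma V$. Weyl's inequality [20] gives $\det\Sigma\ge\prod_{i\le k}|\lambda_i|^T$.

Given $W$ and $R_{[0,T-1]}$, the vector $OX_T$ is a translate of $\Sigma VX_0$. Also $\mathbb E[|X_T|^2\mid\Lambda]\le M/\Pr(\Lambda)$. Therefore
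$$\frac k2\log\frac{2\pi eM}{\Pr(\Lambda)}\ \ge\ h_\Lambda(OX_T)\ \ge\ \log\det\Sigma+h(VX_0)-I_\Lambda\big(X_0;R_{[0,T-1]}\mid W\big).$$
Complete $V$ to an orthogonal matrix with additional rows $V'$. Then $h(VX_0)\ge h(X_0)-h(V'X_0)$. This is bounded below uniformly in $V$, because $X_0$ has finite entropy and finite covariance. ∎

All $n$ inequalities in (7) must hold for the same $Q$. We will therefore combine $n$ attacks, one for each $k$. The next lemma divides the noise covariance among them.

**Lemma B.2.** *Let $Q^1,\dots,Q^n\succeq0$ have sum $Q$. There are matrices $F^k$ of full column rank and numbers $\nu_1^k\ge\nu_2^k\ge\dots\ge0$ such that*
$$Q^k=F^k\operatorname{diag}(\nu^k)F^{k\top},\qquad \nu_j^k\le\mu_j(Q),\qquad \sum_kF^kF^{k\top}\preceq I .$$

*Proof.* By restricting to the range of $Q$, we may assume that $Q$ is invertible. Put $x_0=0$ and $x_l=1/\mu_l(Q)$. Let $\Pi_l$ project onto the span of the eigenvectors of $Q$ with index at least $l$. Define
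$$N^k=\sum_l(x_l-x_{l-1})\,\Pi_lQ^k\Pi_l .$$
Then $N^k\succeq0$ and $\sum_kN^k=I$.

If $y$ lies in the range of $\Pi_j$, then $\Pi_ly=y$ for $l\le j$. Keeping only those terms gives
$$y^\top Q^ky\le\mu_j(Q)\;y^\top N^ky. \tag{16}$$
The case $j=1$ shows that the range of $Q^k$ lies in that of $N^k$. We can therefore write $N^k=F^kF^{k\top}$ and $Q^k=F^k\operatorname{diag}(\nu^k)F^{k\top}$, with $F^k$ of full column rank.

The map $F^{k\top}$ is onto, so it sends the range of $\Pi_j$ to a subspace of codimension at most $j-1$. By (16) and the Courant–Fischer theorem, $\nu_j^k\le\mu_j(Q)$. ∎

*The attack.* Draw a label $\kappa$ uniformly from $\{1,\dots,n\}$. The attack is active at time $0$. At each time, an independent coin decides whether it continues or ends. After the time at which it ends, the noise is zero.

Let $\Lambda_t^k$ be the event that $\kappa=k$ and the attack has not ended before time $t$. Suppose that the noise constructed before time $t$, followed by zeros, is an attack. Put
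$$Q_t^k=\tfrac12\,\mathbb E\big[S_tS_t^\top\mathbf 1_{\Lambda_t^k}\big],\qquad Q_t=\sum_kQ_t^k .$$
By Lemma 2.1, $(Q_t)_{jj}\le P_{j,t}$.

Apply Lemma B.2, fix $k$, and drop the indices $k$ and $t$ from $F$ and $\nu$. On $\Lambda_t^k$ we can write $S_t=\sqrt2F\xi$, where $\mathbb E[\xi\xi^\top\mathbf 1_{\Lambda_t^k}]=\operatorname{diag}(\nu)$. Set
$$\mu=\mu_k(Q_t),\qquad \varepsilon=\frac1{1+\mu},\qquad \omega=\Pr(\Lambda_t^k),\qquad b_j=\begin{cases}1,&\nu_j\le\mu,\\ \mu/\nu_j,&\nu_j>\mu.\end{cases}$$
Let the $g_j$ be new independent centered Gaussian variables with variances $(1-b_j)/(\varepsilon\omega)$. On $\Lambda_t^k$, the attack continues with probability $\varepsilon$, and $Z_t^\circ=\sqrt2F\zeta$, where
$$\zeta_j=\begin{cases}-b_j\xi_j+g_j,&\text{if it continues},\\ b_j\xi_j/\mu,&\text{if it ends}.\end{cases}$$

For $\mu>0$, the conditional mean of $\zeta$ is zero, because $(1-\varepsilon)/\mu=\varepsilon$. The matrix $\mathbb E[\zeta\zeta^\top\mathbf 1_{\Lambda_t^k}]$ is diagonal, with entries
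$$b_j^2\nu_j/\mu+1-b_j\le1 .$$
For $\mu=0$, the attack continues surely and $\zeta_j=g_j$ almost surely. The mean is again zero and the entries are again at most one.

In both cases $\mathbb E[Z_t^\circ Z_t^{\circ\top}]\preceq2\sum_kF^kF^{k\top}\preceq2I$. By induction, $Z^\circ$ is an attack.

*Information received while the attack continues.* Condition on $\Lambda=\Lambda_T^k$. The coins have deterministic biases, so $\Lambda$ is independent of $(X_0,W)$. For the same reason, when $t<T$, the law of $S_t$ given $\Lambda$ equals its law given $\Lambda_t^k$.

The controller receives $R_t=\sqrt2Fy$, where $y_j=(1-b_j)\xi_j+g_j$. Coordinates with $\nu_j\le\mu$ are zero. Each remaining coordinate is a Gaussian channel with SNR
$$\frac{(1-b_j)^2\nu_j/\omega}{(1-b_j)/(\varepsilon\omega)}=\varepsilon(\nu_j-\mu),$$
and hence with capacity $\frac12\log\frac{1+\nu_j}{1+\mu}$.

Since $\nu_j\le\mu_j(Q_t)$, only indices $j<k$ can remain. The chain rule and the Gaussian maximum-entropy bound, which are valid with feedback, give
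$$I_\Lambda\big(X_0;R_{[0,T-1]}\mid W\big)\le\sum_{t<T}\sum_{j=1}^k\frac12\log\frac{1+\mu_j(Q_t)}{1+\mu_k(Q_t)} .$$
On the other hand,
$$\log\frac1{\Pr(\Lambda)}=\log n+\sum_{t<T}\log\big(1+\mu_k(Q_t)\big).$$
The state is bounded in mean square by Lemma 2.1. In Lemma B.1 the terms $\log(1+\mu_k(Q_t))$ cancel, and for every $k$ we obtain
$$\sum_{i=1}^k\log|\lambda_i|\le\frac1T\sum_{t<T}\sum_{j=1}^k\frac12\log\big(1+\mu_j(Q_t)\big)+O(1/T). \tag{17}$$

*Averaging.* Along a subsequence, the time averages of the ordered eigenvalue vectors of $Q_t$ converge to a vector $\bar\mu$, and the time averages of the diagonals converge to a vector $\bar d\le P$.

The Schur–Horn theorem [20] states that a real symmetric matrix with given eigenvalues and diagonal exists exactly when the eigenvalues majorize the diagonal. This relation is preserved under our averaging, because the eigenvalue vectors are ordered. Hence some $Q\succeq0$ has eigenvalues $\bar\mu$ and diagonal $\bar d$. Jensen's inequality applied to (17) gives (7). ∎

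*Proof of Proposition 5.1.* Apply Lemma B.1 with $k=n$ and $\Lambda=\{\tau\ge T\}$. For $t<T$,
$$\mathbb E\big[|S_t|^2\mid\Lambda\big]=\mathbb E\big[|S_t|^2\mid\tau\ge t\big]\le\varepsilon^{-t}\,\mathbb E|S_t|^2 .$$
Given $\Lambda$, the noise at time $t$ is Gaussian with covariance $\varepsilon^{-(t+1)}I$. Since $\log(1+x)\le x$, step $t$ carries at most $\frac\varepsilon2\mathbb E|S_t|^2$ nats. Therefore
$$\log|\det A|\le\frac n2\log\frac1\varepsilon+\frac{\varepsilon P_\Sigma}2\le\frac n2\log\Big(1+\frac{P_\Sigma}n\Big)+\frac n2 .\qquad∎$$

### C. Sufficiency in Theorem 5.1

The scheme applies the time sharing of [1, Sec. VI] and [8] along the eigenvectors of $Q$.

*Schedule.* Shrink $Q$ slightly, so that $Q_{jj}<P_j$ and (7) remains strict. Write $\mu_j=\mu_j(Q)$, $a_i=\log|\lambda_i|$ and $c_j=\frac12\log(1+\mu_j)$, for $1\le i,j\le n$.

A vector that is weakly majorized by $(c_j)$ lies, coordinate by coordinate, below a convex combination of permutations of $(c_j)$ [20]. Because (7) is strict, the domination can be made strict and the weights rational. There is thus a periodic sequence of permutations $\varpi_t$ such that the period average $\bar a_i$ of $c_{\varpi_t(i)}$ exceeds $a_i$ for every $i$.

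Define positive periodic sequences by
$$p_{i,0}=1,\qquad p_{i,t+1}=\exp\big(2\bar a_i-2c_{\varpi_t(i)}\big)\,p_{i,t}.$$

*Coordinates.* In a real Jordan basis, $A=OA'$, where $O$ is orthogonal and commutes with $A'$, and $A'$ is upper triangular with diagonal entries $|\lambda_i|$. In the coordinates $O^{-t}X_t$, the system matrix is $A'$. A diagonal rescaling makes its off-diagonal entries as small as we wish. A further scalar rescaling makes the process-noise covariance uniformly as small as we wish.

*Policy.* The controller keeps a prediction of the state, which the sensor reproduces from the feedback. Let $e_t$ be the prediction error in the new coordinates.

For each $i$, put $j=\varpi_t(i)$. If $\mu_j>0$, the sensor sends $\sqrt{\mu_j/p_{i,t}}\;e_{i,t}$ along the $j$-th unit eigenvector of $Q$. The controller multiplies the corresponding component of $R_t$ by $\sqrt{\mu_jp_{i,t}}/(1+\mu_j)$ and adds the result to its estimate of coordinate $i$. The updated error is
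$$e_{i,t}^+=\frac{e_{i,t}-\sqrt{\mu_jp_{i,t}}\;z_{j,t}}{1+\mu_j},$$
where the $z_{j,t}$ are uncorrelated and have unit variance. The controller then predicts the next state using (1).

*Analysis.* First ignore the off-diagonal entries and the process noise, so that $e_{i,t+1}=|\lambda_i|e_{i,t}^+$. This periodic system is exponentially stable, because its growth rates are $a_i-2\bar a_i<0$.

If $\mathbb E[e_{i,t}^2]\le p_{i,t}$, then $\mathbb E[(e_{i,t}^+)^2]\le p_{i,t}/(1+\mu_j)$, and so $\mathbb E[e_{i,t+1}^2]\le p_{i,t+1}$. Different coordinates are driven by different noise samples. The steady-state error covariance is therefore diagonal with entries at most $p_{i,t}$, and the steady-state input covariance is at most $Q$.

Now restore the off-diagonal entries and the process noise. If they are small enough, exponential stability persists and the limiting covariances change arbitrarily little. Thus $e_t$ is bounded in mean square, and $\limsup_t\mathbb E[S_{j,t}^2]<P_j$.

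Finally, choose $K$ with $A+BK$ stable, and let $U_t$ be $K$ times the updated estimate. In the original coordinates,
$$X_{t+1}=(A+BK)X_t-BKe_t^++W_t,$$
so the state is bounded in mean square. The policy is linear, and is therefore robustly stabilizing. ∎
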